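\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\imag}{Im}
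\DeclareMathOperator{\avg}{avg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Nearly Maximal Electromagnetic Chirality at a Fixed Frequency\\ with Arbitrarily Thick Perfect Conductors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether the thickness of a perfectly conducting object limits its electromagnetic chirality (em-chirality). An obstacle has feature size at least $r$ if each boundary point is touched by a ball of radius $r$ inside the conductor and by another one outside. This excludes thin wires, narrow gaps and sharp edges. We prove that, at any single prescribed frequency and for any $r$, however large compared with the wavelength, smooth connected obstacles of feature size at least $r$ come arbitrarily close to maximal em-chirality. Averaged over all directions of incidence, their scattering cross section for one helicity is close to that of a large opaque plate. For the other helicity it is an arbitrarily small fraction of this value. The obstacles consist of three perforated plates. One helicity is reflected at the outer faces, and the channels that it leaves unused are employed to restore the vacuum phase of the other. The overall size of the obstacles is not restricted, and the proof gives no estimate for it.
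\end{abstract}

{\small\noindent
Mathematics subject classifications (MSC2020): 78A45, 35Q61, 78A50, 49Q10\\
Keywords: electromagnetic chirality, Maxwell's equations, perfect conductor, feature size, far field operator, waveguides, domain derivatives\\
Short title: Electromagnetic Chirality of Thick Perfect Conductors}

\section{Introduction}

Electromagnetic chirality (em-chirality) measures how differently an object scatters waves of the two helicities \cite{FFR,AHHK}. For a reciprocal scatterer, the normalized measure equals one exactly when the object is invisible to one helicity. Arens, Griesmaier, Kn\"oller and Schurr \cite{AGKS} recently proved that no perfect conductor has this property. The design problem is therefore to find out how close to one the measure can come, and which geometric constraints stand in the way.

The classical designs are resonant wire helices \cite{Wheeler,FFR}. Numerical optimization has produced highly em-chiral free-form wires as well \cite{AGK,FGKR}, but these are extremely thin and hard to fabricate. This motivated the optimization of thicker tubes in \cite{AGKS}, which reaches about $94\%$. When the radius was allowed to vary there, the tubes either became very thin in places or the iteration stagnated at low values. Thickness thus looks like an obstruction, and geometrical optics suggests the same. A conductor whose radii of curvature far exceed the wavelength is locally a plane mirror, which treats both helicities alike, and no mirror body is invisible from all directions \cite{PR}. To our knowledge, all designs proposed so far for nearly maximal em-chirality have parts or gaps smaller than the wavelength.

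We show that thickness alone is no obstruction. Fix the frequency and any length $r$, and admit only smooth perfect conductors along whose boundary a ball of radius $r$ rolls freely on both sides. Then the supremum of the normalized em-chirality measure is still one (Theorem~\ref{thm:main}). The obstacles that approach it are far from the dipole regime. They act as circular polarizers of large aperture for nearly all directions of incidence at once. The result concerns ideal conductors of unrestricted size at one frequency, and the obstacles are not tubes.

The construction has two steps. First, a plate perforated by wide channels with very slightly deformed walls can imitate any lossless reciprocal response that depends on direction and polarization. This holds only if the thickness of the plate is disregarded: a transmitted wave lacks the direction-dependent phase that it would have gained in vacuum, so the plate is not invisible. The second step repairs this. We stack three plates and reflect one helicity at the outer faces. Half of the polarization channels in the two gaps are then free, and we use them to send the other helicity across the gaps four times instead of twice. For the right gap width, this supplies the missing phase for all directions simultaneously.

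Several ingredients have precedents. Emulating free propagation in a shorter device is the purpose of spaceplates \cite{Reshef}, folding a path by polarization is known from pancake optics \cite{LG}, and our count of channels is inspired by Miller's thickness bounds \cite{Miller}. Helicity-filtering slabs made of small particles were proposed in \cite{FFR}, and helicity-preserving mirrors have been built from microstructures, see, e.g., \cite{PZ}. Small wall deformations have been used to control scattering coefficients in acoustic waveguides \cite{BN,Chesnel}. We combine this idea with a Lie algebra argument from control theory \cite{JS}. Resonances are handled by discarding exceptional frequencies, in the spirit of \cite{LSW}.

Section~\ref{sec:problem} states the main result. Section~\ref{sec:power} explains how approximate solutions control scattering operators. We treat a single channel in Section~\ref{sec:guide}, a periodic plate in Section~\ref{sec:plate} and the stack in Section~\ref{sec:stack}. In Section~\ref{sec:proof} the stack is cut to finite size, which completes the proof. The appendix recalls the proof of a limiting absorption principle.

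\section{The Scattering Problem and the Main Result}
\label{sec:problem}

We normalize the permittivity and the permeability to one and write $x=(x',z)\in\RR^2\times\RR$. An electromagnetic field $(\boldsymbol E,\boldsymbol H)$ with wave number $k>0$ is represented by $U=(u,v)=(\boldsymbol E,\I\boldsymbol H)$. In the exterior $\Omega$ of a perfect conductor, Maxwell's equations read
\[
 MU=kU\ \text{ in }\Omega,\qquad \nu\times u=0\ \text{ on }\partial\Omega,\qquad\text{where } M(u,v)=(\curl v,\curl u).
\]
With the domain $H_0(\curl,\Omega)\times H(\curl,\Omega)$, the operator $M$ is self-adjoint in $L^2(\Omega)^6$ and commutes with complex conjugation. For a real function $\vartheta$, the commutator $[M,\vartheta]$ is multiplication by a matrix of norm $|\nabla\vartheta|$. The energy flux density is $-\imag(u\times\overline v)$.

An \emph{obstacle} is a bounded domain $D$ with $C^\infty$ boundary and connected exterior. The incident electric field $\int_{\Sp}\varphi(\theta)\E^{\I k\theta\cdot x}\D s(\theta)$, $\varphi\in L^2_t(\Sp)$, produces a radiating scattered field with leading term $\E^{\I k|x|}(4\pi|x|)^{-1}(\cF_D\varphi)(x/|x|)$. The far field operator $\cF_D$ is Hilbert--Schmidt, and conservation of energy shows that
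\[
 S=I+\frac{\I k}{8\pi^2}\,\cF_D
\]
is unitary \cite[Ch.~6]{CK}. Let $\cP^\pm$ be the orthogonal projections onto the densities of helicity $\pm$, that is, those with $\I\theta\times\varphi=\pm\varphi$, and put $\cF^{pq}=\cP^p\cF_D\cP^q$. The normalized em-chirality measure $\cJ_\hs(D)\in[0,1]$ of \cite{AGKS} is given by
\[
 \cJ_\hs(D)^2=1-2\,\frac{\|\cF^{++}\|_\hs\|\cF^{--}\|_\hs+\|\cF^{+-}\|_\hs\|\cF^{-+}\|_\hs}{\|\cF_D\|_\hs^2}.
\]
The scattering cross section for plane waves of helicity $\pm$, averaged over all directions of incidence, is
\begin{equation}\label{eq:sigma}
 \sigma_\pm(D)=\frac{1}{64\pi^3}\|\cF_D\cP^\pm\|_\hs^2=\frac{\pi}{k^2}\|(S-I)\cP^\pm\|_\hs^2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:J}
 \cJ_\hs(D)^2\ge 1-\frac{2\sqrt{\sigma_+\sigma_-}}{\sigma_++\sigma_-}.
\end{equation}

\begin{definition}
A smooth open set $D\subseteq\RR^3$ with outward normal $\nu$ has \emph{feature size at least $r$} if, for all $x\in\partial D$, the open balls of radius $r$ centered at $x-r\nu(x)$ and $x+r\nu(x)$ lie in $D$ and in $\RR^3\setminus\overline D$, respectively.
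\end{definition}

\begin{theorem}\label{thm:main}
Let $k,r,\varepsilon>0$. There are $L>0$ and a perfectly conducting obstacle
\[
 D\subseteq(-L/2,L/2)^2\times(-\varepsilon L,\varepsilon L)
\]
of feature size at least $r$ such that, at the wave number $k$,
\[
 \sigma_-(D)\le\varepsilon L^2,\qquad |\sigma_+(D)-L^2|\le\varepsilon L^2,\qquad \cJ_\hs(D)\ge1-\varepsilon .
\]
\end{theorem}

\begin{remark}
The value $L^2$ is twice the mean projected area of a square of side $L$, which is the classical cross section of a large opaque plate. Reflecting $D$ exchanges the helicities. The original measure of \cite{FFR} dominates the one used here (see \cite[Sec.~5]{AGKS}), so after normalization it is at least $1-\varepsilon$ too.
\end{remark}

The statement is invariant under dilations, and $r$ is arbitrary. It therefore suffices to prove it for \emph{some} wave number $k\in(1/2,2)$ of our choice. We select parameters in the following order: a tolerance $\gamma\in(0,1/10)$, a large period $w$, a design wave number $\kappa$ near $1$, the wall deformations, a large plate thickness $H$, a large width $L$, and finally $k$ near $\kappa$. The constants $C$ and those in $O(\gamma)$ and $O(\sqrt\gamma)$ are absolute. All other constants may depend on $r$ and on parameters selected earlier.

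\section{Approximate Solutions and Radiated Power}
\label{sec:power}

We label plane waves by a lateral wave vector $\xi\in\RR^2$ with $0<|\xi|<k$, a vertical direction $d\in\{\up,\dn\}=\{+1,-1\}$ and a helicity $s\in\{+,-\}$. With $\zeta=(k^2-|\xi|^2)^{1/2}$, $\theta=(\xi,d\zeta)/k$ and $e=e_3\times(\xi,0)/|\xi|$, let
\[
 \Phi_{ds}(\xi;x)=\Big(\frac k\zeta\Big)^{1/2}(p,sp)\,\E^{\I k\theta\cdot x},\qquad p=\frac{\I}{\sqrt2}\,(e+\I s\,\theta\times e).
\]
The vertical flux density of this wave is $d$, and $\overline{\Phi_{ds}(\xi)}=\Phi_{-d,s}(-\xi)$. An \emph{amplitude} $a=(a_{ds})\in L^2(\{|\xi|<k\},\CC^4)$ defines the field
\[
 B[a]=\frac1{2\pi}\sum_{d,s}\int a_{ds}(\xi)\,\Phi_{ds}(\xi)\D\xi .
\]
Since $\D\xi=k\zeta\D s(\theta)$, this is a Herglotz field whose density has norm $k\|a\|/(2\pi)$. We may thus regard $S$ as a unitary operator on amplitudes. The upward and downward parts of $a$ are denoted by $a^\up$ and $a^\dn$.

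Let $Y=(-1/2,1/2)^2$. In a $w\ZZ^2$-periodic geometry, the Bloch transform
\[
 U^\alpha(x)=\sum_{j\in\ZZ^2}\E^{-\I w\alpha\cdot j}\,U(x'+wj,z)
\]
decomposes $M$ into $\alpha$-quasi-periodic operators on the cell over $wY$. We have $\|U\|^2=\avg_\alpha\|U^\alpha\|^2$, where $\avg_\alpha$ is the mean over $\alpha\in(2\pi/w)Y$. Let $\cA_\alpha$ be the Euclidean space of families $a(\xi)\in\CC^4$ indexed by $\xi\in\alpha+(2\pi/w)\ZZ^2$ with $|\xi|<k$. Such a family represents the field $w^{-1}\sum a_{ds}(\xi)\Phi_{ds}(\xi)$. By Poisson summation, $B[a]^\alpha$ is represented by
\begin{equation}\label{eq:bloch}
 a^\alpha=\frac{2\pi}{w}\,(a(\xi))_\xi\in\cA_\alpha .
\end{equation}

Solutions $\psi,\phi$ of the scalar Helmholtz equation generate the Maxwell field
\[
 \cD(\psi,\phi)=\big(\curl(\psi e_3)+k^{-1}\curl\curl(\phi e_3),\ \curl(\phi e_3)+k^{-1}\curl\curl(\psi e_3)\big).
\]
In a straight vertical channel with smooth convex cross section, the modes are $\cD(\psi\E^{\I\beta z},\phi\E^{\I\beta z})$. Here $\psi$ and $\phi$ belong to the Neumann and the Dirichlet eigenspace of the cross section for $\lambda=k^2-\beta^2>0$. We write $\cX_\beta$ for the space of these modes, and $\cX=\bigoplus_{\beta\in\RR}\cX_\beta$ for the finite-dimensional space of propagating fields. It splits into an upward part ($\beta>0$) and a downward part ($\beta<0$). We declare these orthogonal and normalize so that the flux of $X\in\cX$ is $|X^\up|^2-|X^\dn|^2$.

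A \emph{junction} is a smooth region that, outside a bounded part, consists of two half-infinite ends. Each end is either a straight channel or a cell of a half-space with $\alpha$-quasi-periodic conditions. A \emph{threshold} is a value of $k$ at which some $\beta$ or $\zeta$ in an end vanishes. A field is \emph{outgoing} if in each end it is a sum of outward propagating modes and an exponentially decaying remainder. The next lemma is standard, cf.\ \cite{PP} and the appendix.

\begin{lemma}\label{lem:lap}
In a junction, let $k>0$ be neither a threshold nor an eigenvalue of $M$. For $f\in L^2$ with bounded support, $(M-k-\I\eta)^{-1}f$ converges in $L^2_{\rm loc}$, as $\eta\downarrow0$, to the unique outgoing solution of $(M-k)U=f$.
\end{lemma}

Applying this to cut-off incoming modes, we see that any incoming amplitudes are attained by a unique bounded solution of $MU=kU$. Conservation of flux makes the map from incoming to outgoing amplitudes unitary. In the exterior of an obstacle, the corresponding limit exists in a weighted $L^2$ space for all $k>0$ and all rapidly decreasing $f$ \cite{Leis}. In both settings, Green's formula shows that the power radiated by the outgoing solution is
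\[
 W_k(f)=\imag\big((M-k-\I0)^{-1}f,f\big).
\]
This is a nonnegative quadratic form in $f$. It may be very large near a resonance, but its mean over $k$ is controlled by the norm
\begin{equation}\label{eq:bracket}
 [f]=\sqrt\eta\,\|(M-\kappa-\I\eta)^{-1}f\|=\sqrt\eta\,\|(M-\kappa+\I\eta)^{-1}f\|\le\eta^{-1/2}\|f\| .
\end{equation}

\begin{lemma}\label{lem:power}
Let $0<\eta<\kappa$ and $J=(\kappa-\eta,\kappa+\eta)$. Let $f_k$, $k\in J$, be a $C^1$ family of sources, with a common bounded support in a junction or in the Schwartz class outside an obstacle. Then
\[
 \avg_{k\in J}W_k(f_k)\le2\pi[f_\kappa]^2+2\pi\int_J\|\partial_kf_k\|^2\D k .
\]
\end{lemma}

\begin{proof}
For fixed $f$, the function $W_k(f)/\pi$ is the density of the absolutely continuous part of the spectral measure $\mu_f$. Hence $\int_JW_k(f)\D k\le\pi\mu_f(J)$. We have $\mu_f(J)\le\|f\|^2$. Also $\mu_f(J)\le2\eta[f]^2$, because $[f]^2=\int\eta\,((k-\kappa)^2+\eta^2)^{-1}\D\mu_f(k)$. It remains to integrate the inequality $W_k(f_k)\le2W_k(f_\kappa)+4\eta\int_JW_k(\partial_tf_t)\D t$ over $k$.
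\end{proof}

We apply this to two kinds of approximate solutions. Let the conductor lie in $|z|<3H$. Let $\vartheta(z)$ be a translate of a fixed smooth function, with $\vartheta=0$ for $z\le3H+1$ and $\vartheta=1$ for $z\ge3H+2$. For an incoming amplitude $a$ and a proposed outgoing amplitude $b$, set
\begin{equation}\label{eq:fab}
 U_{a,b}=\vartheta(z)\,B[a^\dn+b^\up]+\vartheta(-z)\,B[a^\up+b^\dn],\qquad f_{a,b}=(M-k)U_{a,b}.
\end{equation}
We use the same notation in a period cell when $a,b\in\cA_\alpha$.

\begin{lemma}\label{lem:defect}
Let $D\subseteq\{|z|<3H\}$ be an obstacle.
\begin{itemize}
\item[(i)] If $a,b\in C_c^\infty(\{0<|\xi|<k\},\CC^4)$, then $\|Sa-b\|^2=W_k(f_{a,b})$.
\item[(ii)] If $\vartheta_0\in C_c^\infty(\RR^3)$ equals one near $\overline D$, then $\|Sa-a\|^2=W_k([M,\vartheta_0]B[a])$ for every amplitude $a$.
\end{itemize}
\end{lemma}

\begin{proof}
We have
\[
 U_{a,b}-B[a]=\vartheta(z)B[(b-a)^\up]+\vartheta(-z)B[(b-a)^\dn]-\big(1-\vartheta(z)-\vartheta(-z)\big)B[a].
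\]
The last term and $f_{a,b}$ are Schwartz functions. By stationary phase, the electric Herglotz field with smooth density $\varphi$ equals
\[
 \frac{2\pi}{\I k|x|}\big(\E^{\I k|x|}\varphi(\hat x)-\E^{-\I k|x|}\varphi(-\hat x)\big)+O(|x|^{-2}),\qquad \hat x=x/|x| .
\]
The cutoffs remove the incoming terms. Thus $U_{a,b}-B[a]$ is radiating, and its far field is $8\pi^2/(\I k)$ times the density belonging to $b-a$. The exact total field is $U_{a,b}-(M-k-\I0)^{-1}f_{a,b}$. So the far field of the subtracted term is $8\pi^2/(\I k)$ times the density belonging to $b-Sa$. A far field $g$ carries the power $\|g\|^2/(16\pi^2)$, which proves (i). For (ii), argue in the same way with $(1-\vartheta_0)B[a]$.
\end{proof}

\section{Channels with Slightly Deformed Walls}
\label{sec:guide}

Fix a smooth convex domain $\omega$ with $\overline\omega\subseteq Y$ and $|\omega|\ge1-\gamma$ whose smallest positive Neumann eigenvalue is simple and lies below its first Dirichlet eigenvalue. A non-square rectangle has the latter two properties, and they persist when its corners are rounded slightly. Our channel is $\Omega_0=w\omega\times\RR$. We take $w$ so large that the lowest mode propagates and that the conductor between the $w\ZZ^2$-translates of $\Omega_0$ has feature size at least $2r$.

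We call $k$ \emph{generic} if it is not a threshold of $\Omega_0$ and the distinct positive propagation constants $\beta$ are rationally independent. Only countably many $k$ are not generic. Indeed, a nontrivial linear combination of functions $(k^2-\lambda_j)^{1/2}$ with distinct $\lambda_j$ is analytic for $k^2>\max\lambda_j$, and it is not identically zero since its derivative is unbounded. In this section, $k$ is generic.

Let $K$ denote complex conjugation on $\cX$. By Green's formula, the antisymmetric bilinear form
\[
 \varpi(U,\tilde U)=\int_{z=\text{const}}e_3\cdot(v\times\tilde u+u\times\tilde v)\D x'
\]
does not depend on $z$ for two solutions in a channel, and $\varpi(U,\overline U)$ is $-2\I$ times the flux. It is therefore a symplectic form on the real elements of $\cX$. We denote the corresponding real symplectic group by $\mathrm{Sp}(\cX)$.

For $V\in C_c^\infty(wY\times(-1,1),\RR^3)$ and small $t\in\RR$, consider the channel $\Omega_t=(\mathrm{id}+tV)(\Omega_0)$. The following lemma is the waveguide version of the domain derivative used in \cite{AGKS}.

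\begin{lemma}\label{lem:bump}
For small $|t|$ there is $T_t\in\mathrm{Sp}(\cX)$, smooth in $t$ and with $T_0=I$, such that the following holds. For each $X\in\cX$, some solution in $\Omega_t$ approaches $X$ as $z\to-\infty$ and $T_tX$ as $z\to+\infty$, at an exponential rate. For real $X=(u,v)$,
\begin{equation}\label{eq:derivative}
 \frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\varpi(T_tX,X)=k\int_{\partial\Omega_0}(V\cdot\nu)\,q_x(X)\D s(x),\qquad q_x(X)=v(x)\cdot v(x)-u(x)\cdot u(x),
\end{equation}
where $\nu$ points out of the channel.
\end{lemma}

\begin{proof}
All bounded solutions in $\Omega_0$ lie in $\cX$, so Lemma~\ref{lem:lap} applies. For $f$ supported in $|z|\le1$, take the outgoing solution of $(M-k)U=f$ and subtract the element of $\cX$ that it approaches as $z\to-\infty$. The result $\Gamma f$ is the unique bounded solution that decays as $z\to-\infty$. In particular, $\Gamma$ commutes with conjugation. As $z\to+\infty$, it approaches some $\Lambda f\in\cX$, and $\varpi(\Lambda f,X)=\int f\cdot X$ by Green's formula.

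The covariant pull-back \cite[Sec.~3.9]{Monk} turns Maxwell's equations in $\Omega_t$ into $(M-k)U=k(A_t-I)U$ in $\Omega_0$. Here
\[
 A_t=\det(I+tV')\,(I+tV')^{-1}(I+tV')^{-\top}=I+t\,(\dv V\,I-V'-V'^\top)+O(t^2)
\]
acts on both $u$ and $v$, and $V'$ is the Jacobian. We solve $U=X+k\Gamma(A_t-I)U$ by a Neumann series and put $T_tX=X+k\Lambda(A_t-I)U$. This map is real, and it is symplectic because $\varpi$ is conserved.

The left side of \eqref{eq:derivative} equals $-2k\int_{\Omega_0}V':\Theta$, where $\Theta=u\otimes u+v\otimes v-\frac12(|u|^2+|v|^2)I$. We have $\dv\Theta=\curl u\times u+\curl v\times v=0$. On the wall, $u$ is normal and $v$ is tangential, so $\Theta\nu=\frac12(|u|^2-|v|^2)\nu$. The divergence theorem gives \eqref{eq:derivative}.
\end{proof}

We call $\Omega_t$ a \emph{bump} with transfer matrix $T_t$ if $|t|$ is so small that Lemma~\ref{lem:bump} applies and the conductor between the translates of $\Omega_t$ has feature size at least $r$. For each $V$, this holds for all sufficiently small $|t|$.

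\begin{lemma}\label{lem:dense}
Finite products of transfer matrices of bumps are dense in $\mathrm{Sp}(\cX)$.
\end{lemma}

\begin{proof}
For every $V$ and $t\in\RR$ we have $(T_{t/n})^n\to\exp(t\dot T_0)$. The closure of the set of products therefore contains the closed group generated by these one-parameter groups. Let $\mathfrak g$ be its complexified Lie algebra. We identify the symplectic Lie algebra with the quadratic forms on $\cX$ under the Poisson bracket. Since $\mathrm{Sp}(\cX)$ is connected, it suffices to show that $\mathfrak g$ contains every quadratic form.

By \eqref{eq:derivative}, $q_x\in\mathfrak g$ for all wall points $x$ with $|z|<1$. The block of the bilinear form $q_x$ on $\cX_\beta\times\cX_{\beta'}$ depends on $z$ through the factor $\E^{\I(\beta+\beta')z}$. Since $k$ is generic, a nonzero sum $\beta+\beta'$ determines the unordered pair. Each block with $\beta+\beta'\ne0$ thus belongs to $\mathfrak g$ separately.

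Let $\tau=e_3\times\nu$, and let a prime denote the derivative along $\tau$. On the wall at $z=0$, the mode $X\in\cX_\beta$ with potentials $\psi,\phi$ has the values
\[
 u=\Big(\psi'+\frac{\I\beta}{k}\partial_\nu\phi\Big)\nu,\qquad v=\Big(\frac{\I\beta}{k}\psi'-\partial_\nu\phi\Big)\tau+\frac\lambda k\,\psi\,e_3 .
\]
Let $\lambda_0$ be the smallest positive Neumann eigenvalue of $w\omega$, with a real eigenfunction $\psi_0$. The corresponding modes $X_0^\pm$ span the spaces $\cX_{\pm\beta_0}$, and
\begin{equation}\label{eq:coupling}
 q_x(X,X_0^\pm)=\pm\frac{\I\beta_0}{k}\psi_0'\Big(\frac{\I\beta}{k}\psi'-\partial_\nu\phi\Big)+\frac{\lambda\lambda_0}{k^2}\psi\psi_0-\psi_0'\Big(\psi'+\frac{\I\beta}{k}\partial_\nu\phi\Big).
\end{equation}
The function $\psi_0$ is not constant on the boundary. Otherwise its positive or its negative part would be a nonzero element of $H_0^1$ with Rayleigh quotient $\lambda_0$. Hence there is a boundary arc, parametrized by arc length $t\in[t_0,t_1)$, on which $\psi_0\psi_0'>0$ and at whose end $\psi_0'(t_1)=0$. Note that $\psi_0(t_1)\neq0$.

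Suppose that \eqref{eq:coupling} vanishes on this arc for both signs. Then $\partial_\nu\phi=\I\beta k^{-1}\psi'$, and consequently $\psi'=\lambda_0(\psi_0/\psi_0')\,\psi$. The coefficient in this differential equation is at least $c/(t_1-t)$ for some $c>0$. Since $\psi$ is bounded, it vanishes on the arc, and so does $\partial_\nu\phi$. Both potentials then have zero Cauchy data there, and $X=0$ by unique continuation. We conclude that the functionals $q_x(\,\cdot\,,X_0^\pm)$ span the dual space $\cX_\beta^*$.

Let $\ell_\pm$ be the coordinate functionals of $X_0^\pm$. Their bracket $c_0=\{\ell_+,\ell_-\}$ is nonzero, and they commute with $\cX_\beta^*$ for $\beta\ne\pm\beta_0$. At the point $t_1$ we have $q_x(X_0^\pm,X_0^\pm)\ne0$. So $\ell_\pm^2\in\mathfrak g$, and hence $\ell_+\ell_-\in\mathfrak g$. For $\ell\in\cX_\beta^*$ with $\beta\ne\pm\beta_0$, brackets with $\ell_\pm^2$ show that $\ell_+\ell\in\mathfrak g$ if and only if $\ell_-\ell\in\mathfrak g$. By the previous paragraph, both hold for every such $\ell$. For two such functionals, the identity $\{\ell_+\ell,\ell_-\tilde\ell\}=c_0\,\ell\tilde\ell+\{\ell,\tilde\ell\}\,\ell_+\ell_-$ finally gives $\ell\tilde\ell\in\mathfrak g$.
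\end{proof}

The \emph{scattering matrix} of $T\in\mathrm{Sp}(\cX)$ is the map $X^\up+(TX)^\dn\mapsto(TX)^\up+X^\dn$. As $T$ preserves flux, it is a well-defined unitary operator on $\cX$, and it depends continuously on $T$. We call an operator $Z$ \emph{reciprocal} if $KZK=Z^*$. Equivalently, its matrix in a real orthonormal basis is symmetric.

\begin{lemma}\label{lem:guide}
Every reciprocal unitary operator $Z$ on $\cX$ is a limit of scattering matrices of finite products of transfer matrices of bumps.
\end{lemma}

\begin{proof}
Write $Z=\exp(\I A)$ with $A$ real and symmetric. The determinant of the block of $\exp(\I tA)$ from downward to downward modes is analytic in $t$ and equals one at $t=0$. By approximation we may thus assume that this block of $Z$ is invertible. The relation $Z(X^\up+\tilde X^\dn)=\tilde X^\up+X^\dn$ then defines a linear map $\tilde X=TX$. It preserves flux because $Z$ is unitary, and it commutes with $K$ because $KZK=Z^{-1}$. Hence $T\in\mathrm{Sp}(\cX)$, and Lemma~\ref{lem:dense} applies.
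\end{proof}

\section{Perforated Plates}
\label{sec:plate}

Choose $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-2\gamma$, and put $\chi_w=\chi(\cdot/w)$. Let $4\delta=\dist(\supp\chi,\partial\omega)$ and $h=\delta\sqrt\gamma/4$. Choose a smooth radial function $0\le\rho\le1$ that is supported in $2\gamma\le|\xi|\le1-3\gamma$ and equals one for $3\gamma\le|\xi|\le1-4\gamma$.

Start from the conductor $(\RR^2\setminus(\overline\omega+\ZZ^2))\times(0,\infty)$. Round its edges periodically, removing material only within a distance less than $\min\{h,\dist(\omega,\partial Y)\}$ from them, and dilate by $w$. For large $w$, the result has feature size at least $2r$. One cell of its exterior is a junction, the \emph{lower mouth}. Its mirror image in the plane $z=0$ is the \emph{upper mouth}.

We combine the scattering matrices of the two mouths, with phases referred to $z=0$, into a unitary map
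\[
 \cM(\alpha):\cA_\alpha\oplus\cX\to\cX\oplus\cA_\alpha,\qquad(a,X^{\rm out})\mapsto(X^{\rm in},b).
\]
Here $a$ arrives from free space and $b$ leaves into it, while $X^{\rm in}$ enters the channel and $X^{\rm out}$ returns from it. The lower mouth maps $(a^\up,X^{{\rm out},\dn})$ to $(X^{{\rm in},\up},b^\dn)$, and the upper mouth accounts for the remaining components. By Lemma~\ref{lem:lap}, $\cM$ is defined for almost all $(\alpha,k)$.

Let $R$ be the permutation of $\CC^4$ that exchanges $\up$ and $\dn$. A \emph{sheet response} is a measurable function $\Sigma:\RR^2\to U(4)$ with $\Sigma(-\xi)=R\,\Sigma(\xi)^\top R$ almost everywhere. It acts on $\cA_\alpha$ by multiplication. For families of operators depending on $\alpha$ and bounded by absolute constants, we write
\[
 A\approx\tilde A\qquad\text{if}\qquad\avg_\alpha\|A-\tilde A\|_\hs^2\le C\gamma w^2 .
\]
This relation is compatible with sums, products and adjoints. The dimensions of $\cA_\alpha$ and $\cX$ are of order $w^2$, so it expresses a small mean error per mode. The aim of this section is the following theorem.

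\begin{theorem}\label{thm:plate}
Let finitely many sheet responses be given. For all sufficiently large $w$ there are a generic wave number $\kappa\in(1-\gamma,1+\gamma)$ and operators $N(\alpha):\cA_\alpha\to\cX$ with $\|N\|\le2$ such that, at $k=\kappa$,
\[
 \cM\approx N\oplus N^* .
\]
For each given response $\Sigma$ there is a reciprocal unitary operator $Z$ on $\cX$, independent of $\alpha$, with $N^*ZN\approx\Sigma$.
\end{theorem}

The proof uses beams that pass through a mouth without touching its rim. For $F\in L^2(wY,\CC^4)$ let $\cB F=B[\rho\,\widehat{\chi_wF}]$, with the unitary Fourier transform. By \eqref{eq:bloch}, its Bloch amplitudes are
\[
 (Q_\alpha F)(\xi)=\frac{\rho(\xi)}{w}\int_{wY}\chi_wF\,\E^{-\I\xi\cdot x'}\D x',\qquad\text{so that }\|Q_\alpha\|\le1 .
\]
With $KF=R\overline F$ we have $\overline{\cB F}=\cB KF$.

\begin{lemma}\label{lem:beam}
For all sufficiently large $w$ there are a generic $\kappa\in(1-\gamma,1+\gamma)$ and a linear map $G:L^2(wY,\CC^4)\to\cX$, independent of $\alpha$ and with $GK=KG$, such that at $k=\kappa$ the operator
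\[
 \cE(\alpha)=\cM(\alpha)(Q_\alpha\oplus G)-(G\oplus Q_\alpha)
\]
is defined for almost all $\alpha$ and satisfies $\avg_\alpha\|\cE\|_\hs^2\le1$.
\end{lemma}

\begin{proof}
Let $|k-1|<\gamma$. We call an operator acting on $F$ \emph{negligible} if its Hilbert--Schmidt norm and that of its $k$-derivative are $O(w^{-n})$ for every $n$, uniformly in $k$.

Each plane wave with $\xi\ne0$ equals $\cD$ applied to a unique pair of scalar plane waves. The beam $\cB F$ therefore has an upward and a downward pair of potentials. Their values $g_d$ at $z=0$ arise from the $d$-components of $\chi_wF$ by smooth Fourier multipliers supported in $\supp\rho$. Let $\mathcal N_j$ be the $j\delta w$-neighborhood of $\supp\chi_w$. Take real cutoffs on the scale $w$: $\chi_1$ equal to one on $\mathcal N_1$ and supported in $\mathcal N_2$, and $\chi_2$ equal to one on $\mathcal N_3$ and supported in $w\omega$. The multipliers have Schwartz kernels. Hence, as maps into $H^1(\RR^2)$, $F\mapsto(1-\chi_1)g_d$ is negligible, while $F\mapsto\chi_1g_d$ and its $k$-derivative have Hilbert--Schmidt norm $O(w)$.

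Let $\tilde\rho$ be real, smooth and even, supported in $\gamma\le|t|\le1-2\gamma$ and equal to one for $2\gamma\le|t|\le1-3\gamma$. Put $m_{d,z}(t)=\tilde\rho(t)\exp(\I dz\sqrt{k^2-t^2})$. Then $\cB F=\sum_d\cD\big(m_{d,z}(\sqrt{-\Delta})\,g_d\big)$ with the Laplacian of $\RR^2$. We define
\[
 GF=\sum_d\cD\big(m_{d,z}(\sqrt{-\Delta_\omega})\,\chi_1g_d\big),
\]
where $\Delta_\omega$ is the Neumann Laplacian of $w\omega$ on the first potential and the Dirichlet Laplacian on the second. This is a finite sum of propagating modes. The map $G$ respects the splitting into $\up$ and $\dn$, and it commutes with $K$.

We compare the two fields by the finite propagation speed method of \cite{CGT}. For either Laplacian,
\[
 m_{d,z}(\sqrt{-\Delta})=\frac1{\sqrt{2\pi}}\int\widehat m_{d,z}(\tau)\cos(\tau\sqrt{-\Delta})\D\tau .
\]
For $|z|\le2hw$, the derivative of the phase of $m_{d,z}$ is at most $2hw/\sqrt\gamma=\delta w/2$ in modulus. Integration by parts gives $\widehat m_{d,z}(\tau)=O(|\tau|^{-n})$ for $|\tau|\ge\delta w$, uniformly in $w$ and $z$. For $|\tau|\le\delta w$, the functions $\cos(\tau\sqrt{-\Delta})\chi_1g_d$ agree for the two Laplacians and are supported in $\mathcal N_3$. The operations $\partial_z$, $\Delta$ and $\partial_k$ only modify the multiplier. Apart from these, $\cD$ involves at most one lateral derivative, and the cosine propagators do not increase the norm of the gradient. Extending $GF$ by zero, we conclude that $\cB-G$ and the restriction of $\cB$ to $x'\notin\mathcal N_3$ are negligible as maps into $L^2(\{|z|<2hw\})$.

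Take smooth functions $\vartheta_1,\vartheta_2$ of $z/w$ such that $\vartheta_1$ is supported in $|z|<2hw$, $\vartheta_2=0$ for $z\le hw$, and $\vartheta_1+\vartheta_2=1$ for $z\ge-hw$. The field
\[
 U=\cB F+\vartheta_1(\chi_2-1)\,\cB F+\vartheta_2\,(GF-\cB F)
\]
equals $\vartheta_1\chi_2\cB F+\vartheta_2GF$ for $z\ge-hw$, so it satisfies the boundary condition in the periodic array of lower mouths. It equals $\cB F$ for $z<-2hw$. For $z>2hw$, it equals $GF$ in one channel and zero in the others. Its residual
\[
 f=(M-k)U=[M,\vartheta_1(\chi_2-1)]\,\cB F+[M,\vartheta_2]\,(GF-\cB F)
\]
is negligible. Subtracting the outgoing solution with source $f^\alpha$ from $U^\alpha$ gives an exact solution with the same incoming amplitudes. The outgoing amplitudes change by a vector of squared length $W_k(f^\alpha)$. The same holds for the upper mouth.

Now apply Lemma~\ref{lem:power} on $(1-\gamma,1+\gamma)$ together with \eqref{eq:bracket}, sum over an orthonormal basis of functions $F$, and average over $\alpha$. This gives $\avg_k\avg_\alpha\|\cE\|_\hs^2\to0$ as $w\to\infty$. Since almost every $k$ is generic, a suitable $\kappa$ exists.
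\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plate}]
Take $\kappa$ and $G$ from Lemma~\ref{lem:beam}, and write $Q=Q_\alpha$. Counting lattice points, and using Weyl's law for the Dirichlet and Neumann problems, we find for large $w$ that each of the three numbers
\[
 \dim\cA_\alpha,\qquad\|Q\|_\hs^2=4\Big(\int\chi^2\Big)\sum_\xi\rho(\xi)^2,\qquad\dim\cX
\]
equals $(1/\pi+O(\gamma))\,w^2$. As $0\le QQ^*\le I$, we have $\|I-QQ^*\|_\hs^2\le\tr(I-QQ^*)$, and thus $QQ^*\approx I$.

By the definition of $\cE$, we have $\cM(QF,0)=(GF,0)+\cE(F,0)$, and $\cM$ is unitary. Using one $\alpha$ with $\|\cE\|_\hs\le1$, we obtain
\[
 \|G\|\le2,\qquad\|G\|_\hs\ge\|Q\|_\hs-1,\qquad\|G^*G\|_\hs\le\|Q\|_\hs+C .
\]
Therefore $\|I-GG^*\|_\hs^2=\dim\cX-2\|G\|_\hs^2+\|G^*G\|_\hs^2\le C\gamma w^2$, that is, $GG^*\approx I$. Using all $\alpha$, the same identity gives $G^*G\approx Q^*Q$. Put $N=GQ^*$. Multiplying $\cM(Q\oplus G)\approx G\oplus Q$ by $Q^*\oplus G^*$ from the right yields $\cM\approx N\oplus N^*$. In particular, $N^*N\approx I$ and $NN^*\approx I$.

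Next we show that $Q^*\Sigma Q$ hardly depends on $\alpha$. Let $g\in L^2(\RR^2)$ be the convolution kernel of the multiplier $\rho^2\Sigma$. It does not depend on $w$. The integral kernel of $Q^*\Sigma Q$ has the Fourier series
\[
 \chi_w(x')\,\chi_w(y')\sum_{j\in\ZZ^2}g(x'-y'+wj)\,\E^{-\I w\alpha\cdot j}
\]
with respect to $\alpha$. Let $\tilde\Sigma$ be the operator given by the term $j=0$. In all other terms, $|x'-y'+wj|\ge\delta w$. By Parseval's identity,
\[
 \avg_\alpha\|Q^*\Sigma Q-\tilde\Sigma\|_\hs^2\le w^2\int_{|x'|\ge\delta w}|g|^2\D x'\le\gamma w^2
\]
for large $w$. The symmetry of $\Sigma$ gives $K\tilde\Sigma K=\tilde\Sigma^*$. Hence $\tilde Z=G\tilde\Sigma G^*$ is reciprocal and independent of $\alpha$. It satisfies $\tilde Z\approx N\Sigma N^*$, and so $\tilde Z^*\tilde Z\approx I$.

In a real orthonormal basis, Takagi's factorization \cite[Sec.~4.4]{HJ} reads $\tilde Z=A\operatorname{diag}(s_j)A^\top$ with $A$ unitary and $s_j\ge0$. Then $Z=AA^\top$ is reciprocal and unitary, and
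\[
 \|Z-\tilde Z\|_\hs^2=\sum_j(1-s_j)^2\le\|I-\tilde Z^*\tilde Z\|_\hs^2 .
\]
Thus $N^*ZN\approx N^*N\,\Sigma\,N^*N\approx\Sigma$.
\end{proof}

\section{A Stack of Three Plates}
\label{sec:stack}

We place three plates of thickness $H$ at $z\in[-3H,-2H]$, $[-H/2,H/2]$ and $[2H,3H]$. Both gaps have width $3H/2$. The intended responses $\Sigma_1,\Sigma_2,\Sigma_3$ permute the four labels $(d,s)$. The outer plates transmit negative helicity and reflect positive helicity:
\[
 \Sigma_1=\Sigma_3:\qquad(d,-)\mapsto(d,-),\qquad(d,+)\mapsto(-d,+).
\]
The middle plate acts by a cycle,
\[
 \Sigma_2:\quad
 \begin{cases}
 (\up,-)\mapsto(\dn,+)\mapsto(\dn,-)\mapsto(\up,+)\mapsto(\up,-)&\text{if }\xi_1>0,\\
 (\up,-)\mapsto(\up,+)\mapsto(\dn,-)\mapsto(\dn,+)\mapsto(\up,-)&\text{if }\xi_1<0.
 \end{cases}
\]
The second cycle is the inverse of the first, conjugated by $R$. So all three are sheet responses.

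Suppose for a moment that the plates have exactly these responses, with phases referred to their faces, and let $\xi_1>0$. A wave $(\up,-)$ from below passes the first plate and is sent back by the second as $(\dn,+)$. The first plate reflects it to $(\up,+)$, the second transmits it as $(\up,-)$, and it leaves through the third. A wave $(\dn,-)$ from above crosses the upper gap three times and the lower gap once. For $\xi_1<0$ the gaps exchange their roles. In each case the four crossings contribute the phase $\E^{6\I\zeta H}$, which is that of a vacuum layer as thick as the stack. With phases referred to $z=0$, the ideal stack therefore has the response
\begin{equation}\label{eq:S0}
 (S_0a)_{d,-}=a_{d,-},\qquad(S_0a)_{d,+}=\E^{-6\I\zeta H}a_{-d,+},\qquad\zeta=(\kappa^2-|\xi|^2)^{1/2}.
\end{equation}
For each $\xi$, the two paths use all eight labels in the two gaps. Hence no wave can circulate in the ideal stack.

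We now build the actual plates. Fix $w$, $\kappa$, $N$ and the operators $Z_j$ belonging to $\Sigma_j$ by Theorem~\ref{thm:plate}, and let $k=\kappa$. By Lemma~\ref{lem:guide}, for each $j$ there are bumps with transfer matrices $T_1,\dots,T_m$ such that the scattering matrix of $T_m\cdots T_1$ has distance less than $\gamma$ from $Z_j$ in operator norm. Adding trivial bumps, we use the same $m$ for all $j$.

Let $H=(m+1)l$. Every channel of plate $j$ has a mouth at each face and carries these bumps at spacing $l$. Its propagating modes are then related by the matrix $E_lT_mE_l\cdots T_1E_l$, where $E_l=\E^{\I\beta l}$ on $\cX_\beta$. By Dirichlet's approximation theorem, $E_l\to I$ along a sequence $l\to\infty$, and we let $H\to\infty$ only along this sequence. For large $H$, the resulting scattering matrices satisfy $\|Z_j^H-Z_j\|\le\gamma$. The three plates form a periodic conductor $D_\infty$ of feature size at least $r$.

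Let $[\,\cdot\,]_\infty$ be the norm \eqref{eq:bracket} in the exterior of $D_\infty$, with $\eta=H^{-3}$. For a label $(d,s)$ with unit vector $e_{ds}\in\CC^4$, and for $y\in\RR^2$, consider the wave packet centered at $(y,0)$ and its residual,
\begin{equation}\label{eq:packet}
 a_y(\xi)=\E^{-\I\xi\cdot y}\rho(\xi)\,e_{ds},\qquad f_y=f_{a_y,S_0a_y}.
\end{equation}

\begin{theorem}\label{thm:stack}
For each label $(d,s)$ and all sufficiently large $H$ in the above sequence,
\[
 \avg_{y\in wY}\,[f_y]_\infty^2\le C\gamma .
\]
\end{theorem}

The few modes that a plate handles badly may resonate in the stack. The next lemma shows that they spoil only a subspace of small dimension.

\begin{lemma}\label{lem:network}
Let $\cT$ and $\cT_0=(\cT_0^{ij})_{i,j=1,2}$ be operators on a sum of two finite-dimensional Hilbert spaces. Assume that $\|\cT_0\|\le\Lambda_0$ and $\|(I-\cT_0^{22})^{-1}\|\le\Lambda_0$, and put $S_0=\cT_0^{11}+\cT_0^{12}(I-\cT_0^{22})^{-1}\cT_0^{21}$. There are an orthogonal projection $\Pi$ and linear maps $S_1,Y_1$ such that $\cT(a,Y_1a)=(S_1a,Y_1a)$ for all $a$ in the range of $\Pi$, and
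\[
 \|Y_1\|\le C_0,\qquad\|I-\Pi\|_\hs+\|S_1\Pi-S_0\|_\hs\le C_0\,\|\cT-\cT_0\|_\hs .
\]
The constant $C_0$ depends only on $\Lambda_0$.
\end{lemma}

\begin{proof}
Split the singular value decomposition of $\cT-\cT_0=\cE_1+\cE_2$ at the value $1/(2\Lambda_0)$. Then $\|\cE_1\|\le1/(2\Lambda_0)$, and the rank of $\cE_2$ is at most $4\Lambda_0^2\|\cT-\cT_0\|_\hs^2$. For $\cT_1=\cT_0+\cE_1$, a Neumann series gives $\|(I-\cT_1^{22})^{-1}\|\le2\Lambda_0$. Put $Y_1=(I-\cT_1^{22})^{-1}\cT_1^{21}$ and $S_1=\cT_1^{11}+\cT_1^{12}Y_1$. The resolvent identity yields $\|S_1-S_0\|_\hs\le C_0\|\cE_1\|_\hs$. Let $\Pi$ project onto $\{a:\cE_2(a,Y_1a)=0\}$. The codimension $\|I-\Pi\|_\hs^2$ of this subspace is at most the rank of $\cE_2$, and the assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stack}]
Fix $\alpha$ such that $\cM(\alpha)$ is defined, and write $[\,\cdot\,]_\alpha$ for the norm \eqref{eq:bracket} in the cell.

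\emph{Step 1: a bound for arbitrary amplitudes.} We claim that, as $H\to\infty$,
\begin{equation}\label{eq:apriori}
 [f_{a,b}]_\alpha\le(1+o(1))\,(|a|+|b|),\qquad a,b\in\cA_\alpha .
\end{equation}
Refer the phases of the waves in $U_{0,b}$ to the faces $z=\pm3H$, and continue these waves analytically in $k$ to $\kappa+\I\eta$. Since $\imag\zeta>0$, the resulting field $\tilde U$ lies in the domain of $M$. It satisfies $\|(M-\kappa-\I\eta)\tilde U-f_{0,b}\|=O(\eta)|b|$. A normalized wave has the squared norm $2\kappa/\zeta$ on a cross section of the cell, and $\imag\zeta=\eta\kappa/\zeta+O(\eta^2)$. Hence $\eta\|\tilde U\|^2=(1+o(1))|b|^2$, which proves \eqref{eq:apriori} for $a=0$. For $f_{a,0}$, continue to $\kappa-\I\eta$ and use the second expression in \eqref{eq:bracket}. For amplitudes supported in $\supp\rho$, these estimates are uniform in $\alpha$.

\emph{Step 2: matching the propagating modes.} Let $a_j,b_j\in\cA_\alpha$ be the amplitudes that arrive at and leave plate $j$. The matching conditions are
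\begin{gather*}
 (X_j^{\rm in},b_j)=\cM(a_j,X_j^{\rm out}),\qquad X_j^{\rm out}=Z_j^HX_j^{\rm in},\qquad j=1,2,3,\\
 a_{j+1}^\up=\E^{3\I\zeta H/2}b_j^\up,\qquad a_j^\dn=\E^{3\I\zeta H/2}b_{j+1}^\dn,\qquad j=1,2,\\
 a_1^\up+a_3^\dn=\E^{-3\I\zeta H}a,\qquad b=\E^{-3\I\zeta H}(b_3^\up+b_1^\dn).
\end{gather*}
Collect the $X_j^{\rm in}$, the $X_j^{\rm out}$ and the parts of the $b_j$ that enter a gap in a vector $c$. The system then reads $(b,c)=\cT(a,c)$. Define $\cT_0$ by replacing $\cM$ in plate $j$ with the map
\[
 (a_j,X_j^{\rm out})\mapsto\big(Na_j,\ N^*X_j^{\rm out}+(\Sigma_j-N^*Z_j^HN)\,a_j\big).
\]
By Theorem~\ref{thm:plate}, $\|\cT-\cT_0\|_\hs^2\le e(\alpha)$ for a function $e$ that is independent of $H$ and satisfies $\avg_\alpha e\le C\gamma w^2$.

Eliminating $X_j^{\rm in}$ and $X_j^{\rm out}$ from the modified system gives $b_j=\Sigma_ja_j$ exactly. What remains is the ideal stack, whose internal feedback is a contraction with vanishing fourth power. The same elimination solves $c=\cT_0^{22}c+\tilde c$ with $|c|\le C|\tilde c|$. Thus Lemma~\ref{lem:network} applies with an absolute constant $\Lambda_0$ and with $S_0$ from \eqref{eq:S0}.

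\emph{Step 3: gluing.} Let $a$ be in the range of $\Pi$ and $b=S_1a$. Then the matching conditions have a solution with $|c|\le C|a|$. For each of the six mouths and $3m$ bumps, regarded as a junction with infinite ends, take the exact solution with the corresponding amplitudes. These amplitudes are $O(|a|)$ uniformly in $H$. Between neighboring junctions the propagating parts agree, and the remainders decay exponentially. Joining the solutions by cutoffs halfway between neighbors, we obtain a field $U_{a,b}+\tilde U$ with $\tilde U$ in the domain of $M$ and
\[
 \|\tilde U\|=O(\sqrt H)\,|a|,\qquad\|f_{a,b}+(M-\kappa)\tilde U\|=O(\E^{-c_1H})\,|a|
\]
for some $c_1=c_1(\alpha)>0$. Since $\|(M-\kappa-\I\eta)^{-1}(M-\kappa)\|\le1$ and $\eta=H^{-3}$, it follows that
\begin{equation}\label{eq:glue}
 [f_{a,b}]_\alpha=O\big(H^{3/2}\E^{-c_1H}+H^{-1}\big)|a|=o(1)\,|a| .
\end{equation}

\emph{Step 4: averaging.} Combining \eqref{eq:apriori} and \eqref{eq:glue}, we find for all $a\in\cA_\alpha$ and large $H$ that
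\[
 [f_{a,S_0a}]_\alpha\le2\,|(I-\Pi)a|+2\,|(S_0-S_1\Pi)a|+o(1)\,|a| .
\]
The functions $y\mapsto\E^{-\I\xi\cdot y}$, $\xi\in\alpha+(2\pi/w)\ZZ^2$, are orthogonal on $wY$. By \eqref{eq:bloch}, every operator $A$ on $\cA_\alpha$ thus satisfies $\avg_y|Aa_y^\alpha|^2\le(2\pi/w)^2\|A\|_\hs^2$. Lemma~\ref{lem:network} now gives
\[
 \limsup_{H\to\infty}\ \avg_y\,[f_y^\alpha]_\alpha^2\le Cw^{-2}e(\alpha).
\]
By Step~1, these averages are bounded uniformly in $\alpha$ and $H$. Since $[f_y]_\infty^2=\avg_\alpha[f_y^\alpha]_\alpha^2$, the reverse Fatou lemma completes the proof.
\end{proof}

\section{From the Periodic Stack to a Bounded Obstacle}
\label{sec:proof}

We keep the amplitudes $a_y$ and $S_0a_y$ fixed and let the wave number in \eqref{eq:fab} vary in $J=(\kappa-\eta,\kappa+\eta)$. This gives sources $f_{y,k}$ with $f_{y,\kappa}=f_y$. They are supported in two layers of unit thickness near $|z|=3H$, so Plancherel's theorem gives $\|\partial_kf_{y,k}\|=O(H)$. We fix $H\ge w$ so large that Theorem~\ref{thm:stack} holds, that $\eta<\gamma$, and that
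\begin{equation}\label{eq:dk}
 \int_J\|\partial_kf_{y,k}\|^2\D k=O(\eta H^2)\le\gamma .
\end{equation}

Let $L$ be a large odd multiple of $w$. Intersect $D_\infty$ with $LY\times\RR$ and fill the channels in the two outermost rings of cells. Join the plates by a vertical pillar of radius $w/2$ in the middle of this solid margin, and round the new edges on the scale $w$. We may assume that $w/r$ was chosen large enough for the resulting obstacle $D_L\subseteq LY\times(-3H,3H)$ to have feature size at least $r$. Its scattering operator is denoted by $S=S(k)$, and the norm \eqref{eq:bracket} in its exterior by $[\,\cdot\,]_L$. In Lemma~\ref{lem:defect}\,(ii) we use a cutoff $\vartheta_0$ with bounded gradient that is supported within distance one of this box.

\begin{lemma}\label{lem:packets}
For each label $(d,s)$ and all sufficiently large $L$,
\[
 \avg_{k\in J}\Big(\int_{LY}\|(S-S_0)a_y\|^2\D y+\int_{\RR^2\setminus LY}\|(S-I)a_y\|^2\D y\Big)\le C\gamma L^2 .
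\]
\end{lemma}

\begin{proof}
For $|z|\le3H+2$, the field $B[a_y]$ and its $k$-derivative are $O((1+|x'-y|)^{-n})$ for every $n$, and so is $f_y$. By Lemmas~\ref{lem:defect}\,(ii) and~\ref{lem:power}, the mean of the second integral is therefore $O(L)$.

Let $y\in LY$ have distance $t\ge8w$ from $\partial(LY)$. Let $\tilde U=(M-\kappa-\I\eta)^{-1}f_y$ in the exterior of $D_\infty$. Take a cutoff $0\le\vartheta_1(x')\le1$ that equals one for $|x'-y|<t/4$, vanishes for $|x'-y|>t/2$, and has $|\nabla\vartheta_1|\le C/t$. Then $\vartheta_1\tilde U$ lies in the domain of $M$ in the exterior of $D_L$, and
\[
 (M-\kappa-\I\eta)(\vartheta_1\tilde U)=f_y-(1-\vartheta_1)f_y+[M,\vartheta_1]\tilde U .
\]
Hence $[f_y]_L\le[f_y]_\infty+O((1+t)^{-1})$. For $t<8w$ the same estimate follows from \eqref{eq:bracket}. As $[f_y]_\infty$ is periodic in $y$, Theorem~\ref{thm:stack} gives $\int_{LY}[f_y]_L^2\D y\le C\gamma L^2+O(L)$. Now use Lemma~\ref{lem:defect}\,(i), Lemma~\ref{lem:power} and \eqref{eq:dk}.
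\end{proof}

The packets miss the nearly grazing and the nearly vertical directions. To control these, let $\Pi_n$ be the orthogonal projection of $L^2_t(\Sp)$ onto the tangential parts of polynomial vector fields of degree at most $n$.

\begin{lemma}\label{lem:tail}
For $n=\lceil10L\rceil$ we have $\avg_{k\in J}\|(S-I)(I-\Pi_n)\|_\hs^2\to0$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Let $(\varphi_j)$ be an orthonormal basis of the kernel of $\Pi_n$. Each component of the Herglotz field $U_j$ with density $\varphi_j$, or of $\partial_kU_j$, is the integral of $\varphi_j$ against $\E^{\I k\theta\cdot x}$ times a polynomial in $\theta$ of degree at most two. We may therefore subtract from the exponential its Taylor polynomial of degree $n-2$. For $|x|\le L$ and $k\le2$, Bessel's inequality gives
\[
 \sum_j\big(|U_j(x)|^2+|\partial_kU_j(x)|^2\big)\le C(1+L^2)\Big(\frac{(2L)^{n-1}}{(n-1)!}\Big)^2,
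\]
which is exponentially small in $L$. For large $L$, the support of $\vartheta_0$ lies in $|x|\le L$. The claim follows from Lemmas~\ref{lem:defect}\,(ii) and~\ref{lem:power}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L>3H/\varepsilon$ large. By Lemmas~\ref{lem:packets} and~\ref{lem:tail}, there is one $k\in J$ at which the five quantities averaged there are all at most $C\gamma L^2$. We work at this wave number.

Let $\cP_{ds}$ be the projection onto the label $(d,s)$, and regard $\rho$ as a multiplication operator. Plancherel's theorem, applied to the kernel of $S-I$, gives
\[
 (2\pi)^2\,\|(S-I)\rho\,\cP_{ds}\|_\hs^2=\int_{\RR^2}\|(S-I)a_y\|^2\D y .
\]
By the choice of $k$, the square root of the right side differs from $L\,\|(S_0-I)a_0\|$ by at most $C\sqrt\gamma\,L$. According to \eqref{eq:S0}, $\|(S_0-I)a_0\|^2$ vanishes for $s=-$ and equals $2\|\rho\|^2=2\pi+O(\gamma)$ for $s=+$. Summing over $d$, we obtain
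\begin{equation}\label{eq:mainpart}
 \|(S-I)\rho\,\cP^-\|_\hs^2\le C\gamma L^2,\qquad\|(S-I)\rho\,\cP^+\|_\hs^2=\big(1/\pi+O(\sqrt\gamma)\big)L^2 .
\end{equation}

The set $\Gamma_0\subseteq\Sp$ of directions with $\rho(\xi)\ne1$ has measure $O(\sqrt\gamma)$. The range of $\Pi_n$ is invariant under rotations and has dimension at most $3(n+1)^2$. Hence $\|\Pi_n1_{\Gamma_0}\|_\hs^2\le3(n+1)^2|\Gamma_0|/(4\pi)$. Since $\|S-I\|\le2$,
\[
 \|(S-I)1_{\Gamma_0}\|_\hs^2\le8\,\|\Pi_n1_{\Gamma_0}\|_\hs^2+2\,\|(S-I)(I-\Pi_n)\|_\hs^2\le C\sqrt\gamma\,L^2 .
\]
Removing the factor $\rho$ in \eqref{eq:mainpart} changes the left sides by at most this amount. With \eqref{eq:sigma} and $|k-1|<2\gamma$, we arrive at
\[
 \sigma_-(D_L)\le C\sqrt\gamma\,L^2,\qquad|\sigma_+(D_L)-L^2|\le C\sqrt\gamma\,L^2 .
\]
The constant $C$ is absolute. For sufficiently small $\gamma$, these estimates and \eqref{eq:J} give all three assertions at some $k\in(1/2,2)$. A dilation transfers them to the prescribed wave number.
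\end{proof}

\section{Conclusions}

At a fixed frequency, no lower bound on the thickness, the gap width and the radii of curvature of a perfect conductor keeps its em-chirality away from the maximum. Together with the non-existence theorem of \cite{AGKS}, this determines the optimal value of the design problem under such a bound: it equals one and is not attained. In particular, an upper bound below one has to involve a further constraint, such as the overall size. The mechanism uses that only one helicity must be invisible, since the channels of the other helicity carry the folded path.

The proof is qualitative. It gives no estimate for the size or the bandwidth of the obstacles, and it does not cover finite conductivity. A large feature size also does not imply a large manufacturing tolerance. The bumps can have arbitrarily small height, slope and curvature, but they vary on the scale of the wavelength or below and must be positioned accurately. We have not determined how fast the size must grow as $\varepsilon\to0$, nor whether tubes of a fixed large radius can replace the plates.

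\appendix
\section{Limiting Absorption in a Junction}

\begin{proof}[Proof of Lemma~\ref{lem:lap}]
We follow the classical compactness argument. An outgoing solution of the homogeneous problem has zero total flux by Green's formula. Its propagating amplitudes therefore vanish, so it lies in $L^2$. As $k$ is not an eigenvalue, it is zero. This proves uniqueness.

Choose $z_0$ such that $f=0$ and the junction consists of its two ends for $|z|>z_0$. Let $\eta_n\downarrow0$, let $c_n\to c$ be scalars, and suppose that $U_n=c_n(M-k-\I\eta_n)^{-1}f$ is bounded in $L^2(\{|z|<z_0+1\})$. In the ends, $U_n$ is a series of modes that decay outward. Since $k$ is not a threshold, these series show that $U_n$ is bounded on every bounded set, and so is $MU_n$.

The fields $MU_n$ are orthogonal to all gradients in the domain of $M$, and $(k+\I\eta_n)U_n=MU_n-c_nf$, where $c_nf$ converges strongly. After a cutoff, the Helmholtz decomposition and the Maxwell compactness theorem \cite{Weber} thus yield a subsequence that converges in $L^2$ on bounded sets. By the modal expansions, its limit is an outgoing solution with source $cf$.

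If the norms of $(M-k-\I\eta_n)^{-1}f$ on $|z|<z_0+1$ tended to infinity, we could take their reciprocals as $c_n$. This would produce a nonzero outgoing solution of the homogeneous problem. So these norms are bounded, and we may take $c_n=1$. Uniqueness gives convergence of the whole family.
\end{proof}

\end{document}
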